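# The Optimal Rate of Consensus over Spectrally Similar Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the acceleration of consensus survives when the communication graph changes at every round. Averaging over a fixed graph with condition number $\chi$ takes on the order of $\sqrt\chi$ rounds, whereas averaging over changing graphs can take on the order of $\chi$. We show that if an adversary may choose, at each round, any graph that is $\epsilon$-spectrally similar to an unknown reference graph, then the optimal number of rounds for accuracy $\delta$ is of order
$$\chi^{\frac{\pi}{2\pi-2\arcsin\epsilon}}\,\log(1/\delta).$$
The upper bound is attained by a gossip scheme with momentum of fractional order. The lower bound holds for all protocols, even those with unlimited messages and advance knowledge of the graphs. Thus, a polynomial speedup is possible for every $\epsilon<1$, and the rate $\sqrt\chi$ is retained exactly when $\epsilon=O(1/\log\chi)$. When the Laplacian instead drifts by a factor $e^{\pm\eta}$ per round, we show that the optimal order is $(\sqrt\chi+\eta\chi)\log(1/\delta)$. Both results yield matching upper and lower bounds on the communication needed for smooth, strongly convex decentralized learning.

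## I. Introduction

Consensus protocols allow the nodes of a network to average their data by exchanging messages with their neighbors. They are the basic communication primitive of decentralized learning [1], sensor networks [2], and multi-agent control [3]. Their cost is governed by the condition number $\chi$ of the graph Laplacian. Plain gossip needs on the order of $\chi$ rounds to halve the disagreement between nodes. On a fixed graph, Chebyshev acceleration lowers this to $\sqrt\chi$, which leads to optimal methods for decentralized optimization [4]. However, links fail and agents move, so real networks are rarely fixed. For arbitrary sequences of graphs the acceleration is lost, and the optimal dependence on $\chi$ is linear [5], [6].

This gap raises the question, posed in [7], of whether acceleration is possible when the changes of the network are limited. Three kinds of limits have been studied. The first allows the graph to change in only a small fraction of the rounds [8]. The second counts the edges that change in each round. Here the answer is negative [7], even if only two edges change [9], although acceleration is possible over a connected subgraph that is never removed [7]. The third assumes that the changes are random, with independent or Markovian dynamics [9], [10], [11].

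The positive results thus rely on long static periods, permanent edges, or randomness. None of these need be present in a network that is constantly rewired while its large-scale structure is preserved. We measure change by *spectral similarity* [12], which compares the quadratic forms of two Laplacians and does not require them to share edges or eigenvectors. Under this measure, we answer the question with matching upper and lower bounds. The exponent of $\chi$ is $\pi/(2\pi-2\arcsin\epsilon)$, which moves continuously from the static value $1/2$ to the unrestricted value $1$ as the similarity coefficient $\epsilon$ goes from $0$ to $1$. We know of no earlier result that gives an exponent below $1$ against such an adversary for a fixed $\epsilon>0$.

The two bounds rest on classical ideas from different fields. The protocol of Section III uses Bode's fractional-order loop shape [13], and we analyze it by an argument in the style of the circle criterion [14]. The lower bound of Section IV turns the Helson–Szegő angle between the past and future of a stationary sequence [15] into a family of graphs with a moving bottleneck. We treat networks that drift without a reference graph in Section V, and decentralized learning in Section VI.

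## II. Preliminaries

### A. Consensus protocols

All graphs are undirected and have nonnegative edge weights $w_{ij}$. The *energy* of a graph with Laplacian $L$ is
$$Q(\mathbf x)=\mathbf x^\top L\mathbf x=\sum_{i<j}w_{ij}(x_i-x_j)^2 .$$
Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $\bar{\mathbf v}=\mathbf v-\Pi\mathbf v$ is the vector whose entries all equal the average of $\mathbf v$. We call $L$ *$\chi$-conditioned* if $\chi^{-1}\Pi\preceq L\preceq\Pi$. A *network* is a sequence of Laplacians $L_0,L_1,\ldots$ on a common finite set of nodes. Norms are Euclidean.

**Definition 1 (Consensus protocol).** Node $i$ starts with a number $v_i$. In round $t$, every node learns its incident weights in $L_t$ and sends a message to each of its neighbors in that graph. It then receives their messages and computes locally. After the last round, it outputs $\hat v_i$. A protocol is *$\delta$-accurate* on a class of networks $\mathcal C$ if
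$$\|\hat{\mathbf v}-\bar{\mathbf v}\|\le\delta\|\mathbf v-\bar{\mathbf v}\|$$
for every input and every network in $\mathcal C$, on any number of nodes. We write $\mathsf T(\mathcal C,\delta)$ for the least number of rounds of such a protocol.

Our protocols are linear, send one number per edge in each direction per round, and know only the parameters of the class. Our lower bounds allow arbitrary messages and computation, and they hold even if the whole network is announced in advance.

### B. Spectral similarity

**Definition 2 (Spectral similarity [12]).** For $0\le\epsilon<1$, a Laplacian $\tilde L$ is *$\epsilon$-spectrally similar* to $L$ if
$$(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L .$$

**Definition 3 (Fluctuating network).** A network belongs to $\mathcal F(\chi,\epsilon)$ if every $L_t$ is $\epsilon$-spectrally similar to one $\chi$-conditioned Laplacian $L$.

The reference $L$ is unknown to the nodes and need not appear in the sequence. Consecutive graphs may have no edge in common. For example, take any connected graph and replace each node by a cluster of $m$ nodes. Replace each edge by a regular bipartite expander, weighted to have degree one, whose nontrivial singular values are at most $\epsilon$. The result is $\epsilon$-spectrally similar to the graph built in the same way from complete bipartite graphs. This remains true if an adversary chooses new expanders at every round.

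Throughout the paper we use the notation
$$\alpha=\arcsin\epsilon,\qquad b=\cos\alpha=\sqrt{1-\epsilon^2},\qquad \beta=2-\frac{2\alpha}{\pi}\in(1,2]. \tag{1}$$

## III. Fractional Gossip

Plain gossip subtracts from the input the running sum of the disagreement signals $L_t\mathbf x_t$. Undamped momentum sums these signals twice. Our protocol sums them $\beta$ times.

**Definition 4 (Fractional gossip).** Let $c=b^2/44$, and let $g_k=c\big(1+\binom{k+\beta-1}{k}\big)$ for $k\ge1$. Given the input $\mathbf v$, *fractional gossip* computes
$$\mathbf x_t=\binom{t+3}{3}\mathbf v-\sum_{k=1}^{t}g_k\,L_{t-k}\mathbf x_{t-k},\qquad t=0,\ldots,T, \tag{2}$$
and outputs
$$\hat{\mathbf v}=\binom{T+5}{5}^{-1}\sum_{t=0}^{T}(T-t+1)\,\mathbf x_t. \tag{3}$$

The protocol takes $T$ rounds. In round $t$, node $i$ obtains and stores $(L_t\mathbf x_t)_i$. The coefficients have the generating function
$$g(z)=\sum_{k\ge1}g_kz^k=c\left((1-z)^{-\beta}+(1-z)^{-1}-2\right),\qquad |z|<1, \tag{4}$$
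where powers use the principal branch.

The choice of $\beta$ has a geometric explanation. To tolerate a relative error $\epsilon$ at every eigenvalue of $L$, we keep the large values of $g$ at an angle greater than $\arcsin\epsilon$ from the negative real axis. The argument of $(1-z)^{-\beta}$ approaches $\beta\pi/2$, so the largest admissible order satisfies $\beta\pi/2=\pi-\arcsin\epsilon$. At this critical order, the stability margin is not uniform over temporal frequencies. The polynomial weights in (2) and (3) concentrate the input and output on the low frequencies, where the margin is largest. This is what avoids a logarithmic loss in $\chi$.

Several of these ingredients have earlier uses. Fractional powers provide a phase margin that does not depend on the gain [13], and conformal maps solve related robust stabilization problems [16]. Robust control has been applied to first-order methods in [17] and to time-varying networks in [18]. Fractional-order consensus dynamics are studied in [19]. Table I compares the resulting rates with those previously known.

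**Table I.** The network factor $\tau$ in the optimal communication cost $\tau\sqrt\kappa\log(1/\delta)$ of decentralized learning, where $\kappa$ is the condition number of the losses.

| Allowed changes | Order of $\tau$ | Source |
|---|---|---|
| None | $\sqrt\chi$ | [4] |
| Arbitrary | $\chi$ | [5] |
| Two edges per round | $\chi$ | [9] |
| $\epsilon$-similar to a reference | $\chi^{\pi/(2\pi-2\arcsin\epsilon)}$ | Theorems 1 and 3 |
| Factor $e^{\pm\eta}$ per round | $\sqrt\chi+\eta\chi$ | Theorems 2 and 3 |

## IV. Acceleration via Spectral Similarity

We first bound the error of fractional gossip. The bound holds for each individual sequence of graphs, so the adversary may choose $L_t$ after seeing the states of all nodes.

**Proposition 1.** *On every network in $\mathcal F(\chi,\epsilon)$ and for every $T\ge2$, the output of fractional gossip has the same average as $\mathbf v$ and satisfies*
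$$\|\hat{\mathbf v}-\bar{\mathbf v}\|\le\frac{10^6}{b^5}\,\frac{\chi}{T^\beta}\,\|\mathbf v-\bar{\mathbf v}\|.$$

*Proof.* See Appendix A. ∎

For the converse, we build well-conditioned graphs through which information nevertheless travels slowly. Moving a bottleneck along with the information is also the mechanism of the lower bounds in [5], [7], [9]. Here it must be done within a prescribed spectral tolerance.

**Definition 5 (Moving bottleneck).** A *moving bottleneck of length $q$* is a family of graphs $H_q,\ldots,H_{2q-1}$ on the nodes $\{0,\ldots,3q-1\}$ such that $H_k$ has no edge $\{i,j\}$ with $i<k<j$. We say that a graph with energy $Q$ *has resistance at most $R$* if, for all $\mathbf x$, $i$ and $j$,
$$Q(\mathbf x)\le\|\mathbf x\|^2\quad\text{and}\quad (x_i-x_j)^2\le R\,Q(\mathbf x). \tag{5}$$

The first inequality in (5) fixes the scale of the weights. Together, the two imply $R\ge1$.

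**Proposition 2.** *For every $q\ge1$ and $0\le\epsilon<1$, there is a moving bottleneck of length $q$ whose graphs are all $\epsilon$-spectrally similar to one graph of resistance at most $187\,b^{-2}q^{\beta-1}$.*

*Proof.* See Appendix B. ∎

The reference graph in Proposition 2 is a discrete fractional Laplacian of order $\beta$. Its long edges make it better conditioned than a path. However, all edges that pass over a given node can be rerouted through that node at a spectral cost of only $\epsilon$.

**Proposition 3.** *Suppose that the graphs of a moving bottleneck of length $q$ are all $\epsilon$-spectrally similar to one graph of resistance at most $R$. If $234\,qR\le\chi$ and $0<\delta\le1/4$, then*
$$\mathsf T(\mathcal F(\chi,\epsilon),\delta)\ge\tfrac25\,q\log_2(1/\delta).$$

*Proof.* See Appendix C. ∎

Combining these three statements gives our main result.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $0\le\epsilon<1$, $\chi\ge44000/b^2$ and $0<\delta\le1/4$,*
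$$c_1b^2\,\chi^{1/\beta}\log\frac1\delta\ \le\ \mathsf T(\mathcal F(\chi,\epsilon),\delta)\ \le\ c_2b^{-5}\,\chi^{1/\beta}\log\frac1\delta ,$$
*where $1/\beta=\pi/(2\pi-2\arcsin\epsilon)$.*

*Proof.* By Proposition 1, a block of $\lceil(2\cdot10^6b^{-5}\chi)^{1/\beta}\rceil$ rounds preserves the average and halves the error. Running $\lceil\log_2(1/\delta)\rceil$ blocks, each on the output of the previous one, gives the upper bound. For the lower bound, apply Propositions 2 and 3 with $q=\lfloor(b^2\chi/44000)^{1/\beta}\rfloor\ge1$, noting that $234\cdot187<44000$. In both cases, the stated dependence on $b$ follows from $1/\beta\le1$. ∎

For instance, the optimal exponents at $\epsilon=1/2$, $1/\sqrt2$ and $\sqrt3/2$ are $3/5$, $2/3$ and $3/4$. The theorem describes a tradeoff between speed and robustness. A larger order $\beta$ propagates information faster but leaves a smaller angle for the changes of the graph, and no protocol can improve on this exchange. The constants are uniform as long as $\epsilon$ stays away from $1$, so we can also locate the threshold for full acceleration.

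**Corollary 1.** *Fix $\delta\le1/4$ and let $\epsilon=\epsilon(\chi)$. As $\chi\to\infty$, we have $\mathsf T(\mathcal F(\chi,\epsilon),\delta)=O(\sqrt\chi)$ if and only if $\epsilon=O(1/\log\chi)$.*

*Proof.* The difference $1/\beta-1/2=\alpha/(2\pi-2\alpha)$ lies between $\epsilon/(2\pi)$ and $\epsilon/2$. Apply Theorem 1 when $\epsilon\le1/2$, and use $\mathcal F(\chi,1/2)\subseteq\mathcal F(\chi,\epsilon)$ otherwise. ∎

## V. Acceleration over Drifting Networks

A network may also change slowly while eventually moving far from every fixed reference. We model this by comparing consecutive graphs only.

**Definition 6 (Drifting network).** For $0<\eta\le1$, a network belongs to $\mathcal D(\chi,\eta)$ if every $L_t$ is $\chi$-conditioned and
$$e^{-\eta}L_t\preceq L_{t+1}\preceq e^{\eta}L_t\qquad\text{for all }t.$$

In this class, ordinary momentum suffices when its damping is at least $\eta$. The proof follows the potential argument for Nesterov's method [20], which was applied to changing graphs in [8].

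**Proposition 4.** *On $\mathcal D(\chi,\eta)$, there is a linear protocol that preserves the average and is $\frac12$-accurate after $\lceil16\max\{\sqrt\chi,\eta\chi\}\rceil$ rounds.*

*Proof.* See Appendix D. ∎

**Proposition 5.** *For all integers $\ell\ge1$ and $q\ge2\ell$, there is a moving bottleneck of length $q$ in which every graph has resistance at most $320\ell$, and the energies of consecutive graphs are within a factor $1+2/\ell$ of each other.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *For $\chi\ge44000$, $0<\eta\le1$ and $0<\delta\le1/4$,*
$$\mathsf T(\mathcal D(\chi,\eta),\delta)=\Theta\big((\sqrt\chi+\eta\chi)\log(1/\delta)\big),$$
*with absolute constants.*

*Proof.* See Appendix E. ∎

Hence, full acceleration survives a drift of order $\chi^{-1/2}$ per round, and no more. At a constant drift, the cost is already of the same order as for unrestricted networks.

## VI. Acceleration of Decentralized Learning

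We now suppose that node $i$ holds a $1$-strongly convex and $\kappa$-smooth loss $f_i$. Starting from zero, every node must find a point $y$ with $\|y-y^\star\|\le\delta\|y^\star\|$, where $y^\star\ne0$ minimizes $\sum_if_i$. We use the standard black-box model of [4], [5]. As in those works, the dimension is unrestricted and the hard instance is posed on the sequence space $\ell_2$.

**Definition 7 (First-order method).** Every node keeps a set of vectors, initially $\{0\}$. Between rounds, it may repeatedly add linear combinations of its vectors and gradients of its own loss at these vectors. In a round, it may copy the vectors of its current neighbors. Its output is one of its vectors.

**Theorem 3.** *Let $\tau=\chi^{1/\beta}$ for the class $\mathcal F(\chi,\epsilon)$ with $\epsilon\le\epsilon_0<1$, and let $\tau=\sqrt\chi+\eta\chi$ for the class $\mathcal D(\chi,\eta)$. Assume the conditions of Theorem 1 or 2, respectively, and let $\kappa\ge7$. The following hold with implied constants that depend only on $\epsilon_0$.*

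1. *There is a first-order method that uses $O(\sqrt\kappa\log(C_0/\delta))$ gradients per node and $O(\tau\sqrt\kappa\log(C_0/\delta))$ rounds. Here $C_0$ depends on the losses, but not on $\delta$ or the graphs.*
2. *There are a network in the class and losses on which every first-order method needs $\Omega(\tau\sqrt\kappa\log(1/\delta))$ rounds.*

*Proof.* See Appendix F. ∎

Thus, on a fluctuating network with any fixed $\epsilon<1$, the communication cost $\chi\sqrt\kappa\log(1/\delta)$ of [5], [6] improves by a power of $\chi$. The order of the number of gradient evaluations does not increase.

## Appendix

### A. Error of fractional gossip

We begin by quantifying the stability margin of the transfer function (4).

**Lemma 1.** *For $|z|<1$, define*
$$r=|1-z|,\qquad u=\frac{1-|z|}{r}\in(0,1],\qquad s=\sin\Big(\alpha+\frac{bu}2\Big),\qquad \Delta=\min_{\sigma\ge1}|\sigma+g(z)|.$$
*Then*
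$$s\ge\epsilon+\frac{b^2u}4\qquad\text{and}\qquad\Delta\ge s\max\Big\{|g(z)|,\ \frac c2r^{-\beta}\Big\}.$$

*Proof.* Put $\alpha'=\alpha+bu/2$. Since $b\le\pi/2-\alpha$, we have $0<\alpha'<\pi/2$. The cosine is at least $b/2$ on $[\alpha,\alpha']$, which gives the first claim.

Suppose first that $r\ge b/4$. Then $r^{-\beta}\le16/b^2$ and $|g|\le22c/b^2=1/2$. Hence $\Delta\ge1/2$, while both terms in the maximum are at most $1/2$.

Now suppose that $r<b/4$. By conjugation we may assume that $1-z=re^{-i\psi}$ with $0\le\psi<\pi/2$, so that
$$g/c=r^{-\beta}e^{i\beta\psi}+r^{-1}e^{i\psi}-2 .$$
The first two terms make an angle $(\beta-1)\psi\le\pi/2$, and $r^{-\beta}>4$. Therefore
$$|g|/c\ge r^{-\beta}-2\ge r^{-\beta}/2 .$$
It remains to prove that $\Delta\ge s|g|$.

Since $\cos\psi=\operatorname{Re}(1-z)/r\ge u$, we have $\psi\le\pi/2-u$. Using $\beta\pi/2=\pi-\alpha$, this gives $\beta\psi+\alpha'\le\pi$. Moreover,
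$$\sin(\psi+\alpha')\ge\min\{\sin\alpha',\cos\alpha'\}\ge\sin\alpha'\cos\alpha' .$$
Since $\cos\alpha'\ge b/2>2r$, it follows that
$$\operatorname{Im}(e^{i\alpha'}g)/c=r^{-\beta}\sin(\beta\psi+\alpha')+r^{-1}\sin(\psi+\alpha')-2\sin\alpha'>0 .$$
We also have $\operatorname{Im}g\ge0$, and so $0\le\arg g<\pi-\alpha'$. The distance from $g$ to the negative real half-line is therefore at least $|g|\sin\alpha'=s|g|$. ∎

*Proof of Proposition 1.* Since $\mathbf 1^\top L_t=0$, the average of $\mathbf x_t$ is $\binom{t+3}3$ times that of $\mathbf v$. Comparing coefficients in $(1-z)^{-2}(1-z)^{-4}=(1-z)^{-6}$ shows that (3) preserves the average. Moreover, $\Pi\mathbf x_t$ obeys (2) with input $\Pi\mathbf v$. We may thus assume that $\mathbf v\perp\mathbf 1$ and work on $\mathbf 1^\perp$, where $L$ is invertible.

Replace $L_t$ by $L$ for $t\ge T$, which does not affect the output, and continue (2) for all $t$. Define
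$$\mathbf y_t=L^{1/2}\mathbf x_t,\qquad \mathbf e_t=(L^{-1/2}L_tL^{-1/2}-I)\,\mathbf y_t .$$
Then $L_t\mathbf x_t=L^{1/2}(\mathbf y_t+\mathbf e_t)$, and spectral similarity gives
$$\|\mathbf e_t\|\le\epsilon\|\mathbf y_t\|. \tag{6}$$
For the formal series $Y=\sum_t\mathbf y_tz^t$ and $E=\sum_t\mathbf e_tz^t$, the recursion (2) becomes
$$(L^{-1}+g(z)I)\,Y=(1-z)^{-4}L^{-1/2}\mathbf v-g(z)E. \tag{7}$$
The matrix on the left is normal, and the eigenvalues of $L^{-1}$ are at least $1$. Its smallest singular value is therefore at least $\Delta$, which is positive on the open unit disk by Lemma 1. Since $E$ is a polynomial, $Y$ converges on this disk.

Let $V=\|L^{-1/2}\mathbf v\|$. Taking norms in (7), multiplying by $s/\Delta$, and applying Lemma 1, we obtain
$$s\|Y\|\le A+\|E\|,\qquad A:=\frac2c\,r^{\beta-4}V .$$
This implies
$$s^2\|Y\|^2-2sA\|Y\|\le\|E\|^2. \tag{8}$$
Indeed, the left side is nonpositive if $s\|Y\|\le A$, and it is at most $(s\|Y\|-A)^2\le\|E\|^2$ otherwise.

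Let $\langle\cdot\rangle$ denote the mean over the circle $|z|=\rho:=1-1/T$. On this circle $r=1/(Tu)$, so
$$A\le\frac2c\,T^{4-\beta}u^2V,\qquad \langle u^2\rangle=\frac1{T^2(1-\rho^2)}\le\frac1T. \tag{9}$$
By Parseval's identity and (6), $\langle\|E\|^2\rangle\le\epsilon^2\langle\|Y\|^2\rangle$. By Lemma 1, $s^2-\epsilon^2\ge s(s-\epsilon)\ge b^2su/4$. Averaging (8) and applying the Cauchy–Schwarz inequality with $s\le1$, we find that $J:=\langle su\|Y\|^2\rangle$ satisfies
$$J\le\frac8{b^2}\big\langle sA\|Y\|\big\rangle\le\frac8{b^2}\,J^{1/2}\big\langle A^2/u\big\rangle^{1/2}.$$
Using $s\ge b^2u/4$, $u\le1$ and (9), we conclude that
$$\big\langle u^2\|Y\|^2\big\rangle\le\frac{4J}{b^2}\le\frac{256}{b^6}\big\langle A^2/u\big\rangle\le\frac{1024}{b^6c^2}\,T^{7-2\beta}V^2. \tag{10}$$

Finally, $\binom{T+5}5L^{1/2}\hat{\mathbf v}$ is the coefficient of $z^T$ in $(1-z)^{-2}Y$. Since $\rho^{-T}\le4$, Cauchy's formula together with (9) and (10) gives
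$$\binom{T+5}5\|L^{1/2}\hat{\mathbf v}\|\le4T^2\big\langle u^2\|Y\|\big\rangle\le4T^2\langle u^2\rangle^{1/2}\big\langle u^2\|Y\|^2\big\rangle^{1/2}\le\frac{128}{b^3c}\,T^{5-\beta}V .$$
Now use $\binom{T+5}5\ge T^5/120$, $\|\hat{\mathbf v}\|\le\sqrt\chi\,\|L^{1/2}\hat{\mathbf v}\|$ and $V\le\sqrt\chi\,\|\mathbf v\|$. The resulting numerical constant is $120\cdot128\cdot44<10^6$. ∎

### B. A spectrally similar moving bottleneck

*Proof of Proposition 2.* Let $p=3q-1$ and $d=\alpha/\pi\in[0,1/2)$. Then
$$1-2d=\beta-1\ge2b/\pi. \tag{11}$$
Let $\phi(\omega)=|1-e^{i\omega}|^{-2d}$, which is the spectral density of fractionally integrated noise [21]. Its Fourier coefficients are $\gamma_l=\frac1{2\pi}\int_0^{2\pi}\phi(\omega)\cos(l\omega)\,d\omega$. For $\mathbf x=(x_0,\ldots,x_p)$, define
$$D_{\mathbf x}(z)=\sum_{j=1}^p(x_j-x_{j-1})z^j$$
and
$$Q(\mathbf x)=\frac1{2\pi}\int_0^{2\pi}|D_{\mathbf x}(e^{i\omega})|^2\phi(\omega)\,d\omega=\sum_{j,k=1}^p\gamma_{|j-k|}(x_j-x_{j-1})(x_k-x_{k-1}).$$

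*Step 1: $Q$ is the energy of a graph.* The function $(2\sin\frac\omega2)^{1-2d}\cos((l+\frac12)\omega)$ vanishes at $0$ and $2\pi$. Its derivative is
$$\phi(\omega)\big[(l+1-d)\cos((l+1)\omega)-(l+d)\cos(l\omega)\big].$$
Integrating gives $(l+1-d)\gamma_{l+1}=(l+d)\gamma_l$ for $l\ge0$. Hence $\gamma_l\ge0$, and the differences
$$\gamma_l-\gamma_{l+1}=\frac{1-2d}{l+1-d}\,\gamma_l$$
are nonnegative and nonincreasing in $l$.

Consider two nodes at distance $l\ge1$. The negative of the corresponding entry in the matrix of $Q$ is
$$\gamma_{l-1}-2\gamma_l+\gamma_{l+1},\qquad \gamma_{l-1}-\gamma_l,\qquad\text{or}\qquad\gamma_{l-1},$$
according to whether zero, one, or two of the nodes belong to $\{0,p\}$. All three expressions are nonnegative. The matrix also annihilates $\mathbf 1$, so it is a Laplacian.

*Step 2: resistance.* Every degree is at most $2\gamma_0$. Since $|1-e^{i\omega}|\ge|\omega|/\pi$ on $[-\pi,\pi]$, we have $\gamma_0\le1/(1-2d)$. The largest eigenvalue of a Laplacian is at most twice its largest degree, so (11) gives
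$$Q(\mathbf x)\le\frac{2\pi}b\|\mathbf x\|^2 .$$

For $j<k$, let $F(z)=z^{j+1}+\cdots+z^k$. Then $x_k-x_j$ is the mean of $D_{\mathbf x}\overline F$ over the unit circle. On $[-\pi,\pi]$ we have $|F(e^{i\omega})|\le\min\{p,\pi/|\omega|\}$ and $1/\phi(\omega)\le|\omega|^{2d}$. By the Cauchy–Schwarz inequality and (11),
$$\begin{aligned}(x_k-x_j)^2&\le Q(\mathbf x)\,\frac1\pi\int_0^\infty\min\{p,\pi/\omega\}^2\,\omega^{2d}\,d\omega\\&=Q(\mathbf x)\,\pi^{2d}p^{1-2d}\Big(\frac1{1+2d}+\frac1{1-2d}\Big)\le\frac{\pi^2}b\,p^{\beta-1}Q(\mathbf x).\end{aligned}$$
Thus, the graph with energy $\frac b{2\pi}Q$ has resistance at most $6\pi^3b^{-2}q^{\beta-1}\le187\,b^{-2}q^{\beta-1}$.

*Step 3: rerouting.* Fix $k\in\{q,\ldots,2q-1\}$. Put $x_j^-=x_{\min(j,k)}$ and $x_j^+=x_{\max(j,k)}$, and define
$$Q_k(\mathbf x)=b^2\big(Q(\mathbf x^-)+Q(\mathbf x^+)\big).$$
This is again the energy of a graph. To obtain it, replace every edge $\{j,j'\}$ with $j<k<j'$ by the two edges $\{j,k\}$ and $\{k,j'\}$, each of the same weight, and then multiply all weights by $b^2$. No edge of the new graph passes over $k$.

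We compare $Q_k$ with $Q$ by the argument of Helson and Szegő [15]. We have $D_{\mathbf x}=D_{\mathbf x^-}+D_{\mathbf x^+}$, where the first summand contains only powers at most $k$ and the second only powers greater than $k$. On the unit circle, $D_{\mathbf x^+}\overline{D_{\mathbf x^-}}$ therefore agrees with a polynomial that vanishes at the origin. The function $h(z)=b(1-z)^{-2d}$ belongs to the Hardy space $H^1$ because $2d<1$. Hence $D_{\mathbf x^+}\overline{D_{\mathbf x^-}}\,h$ has mean zero on the circle.

On the circle, apart from $z=1$, we can write $h=b\,\phi\,e^{i\zeta}$ with $|\zeta|\le\pi d=\alpha$. Consequently,
$$|\phi-h|^2=\phi^2(1+b^2-2b\cos\zeta)\le\phi^2(1-b^2)=\epsilon^2\phi^2 .$$
It follows that
$$\begin{aligned}\big|Q(\mathbf x)-Q(\mathbf x^-)-Q(\mathbf x^+)\big|&\le\frac1\pi\left|\int_0^{2\pi}D_{\mathbf x^+}\overline{D_{\mathbf x^-}}\,(\phi-h)\,d\omega\right|\\&\le\epsilon\big(Q(\mathbf x^-)+Q(\mathbf x^+)\big).\end{aligned}$$
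Since $b^2=(1-\epsilon)(1+\epsilon)$, this gives $(1-\epsilon)Q\le Q_k\le(1+\epsilon)Q$. We take $H_k$ to be the graph with energy $\frac b{2\pi}Q_k$. ∎

### C. From moving bottlenecks to lower bounds

To obtain the factor $\log(1/\delta)$, we arrange many bottlenecks in a tree. Start with a complete binary tree of depth $K$. Replace each edge $e$ by a graph on $3q$ nodes, called a *piece*, identifying node $0$ with the parent and node $p=3q-1$ with the child. Join every two leaves by an edge of weight $2^{-K}$. Finally, divide all weights by $3$. The $2^j$ pieces between depths $j-1$ and $j$ form *generation $j$*.

**Lemma 2.** *If every piece has resistance at most $R$, then the resulting graph is $234\,qR$-conditioned.*

*Proof.* Let $Q_{\rm tot}=Q_{\rm leaf}+\sum_eQ_e$ be the energy before division by $3$. Here $Q_{\rm leaf}$ is the sum of the squared deviations of the leaf values from their mean. Every node appears in at most three summands, so $Q_{\rm tot}(\mathbf x)\le3\|\Pi\mathbf x\|^2$.

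For the other direction, add a constant to $\mathbf x$ so that the leaf values have mean zero. Let $\Sigma$ be the sum of $x_j^2$ over the non-leaf nodes of the original tree. If $j'$ is the child of $j$ along $e$, then
$$x_j^2\le\tfrac32x_{j'}^2+3(x_j-x_{j'})^2\le\tfrac32x_{j'}^2+3RQ_e(\mathbf x).$$
Averaging over the two children and summing over $j$ yields
$$\Sigma\le\tfrac34(\Sigma+Q_{\rm leaf})+\tfrac32R\sum_eQ_e .$$
Since $R\ge1$, we get $\Sigma\le6RQ_{\rm tot}$. The squared value at any node of a piece $e$ with parent $j$ is at most $2x_j^2+2RQ_e$. Therefore
$$\|\Pi\mathbf x\|^2\le\|\mathbf x\|^2\le3q\Big(4\Sigma+2R\sum_eQ_e\Big)\le78\,qR\,Q_{\rm tot}(\mathbf x).$$
Dividing the energy by $3$ proves the claim. ∎

*Proof of Proposition 3.* Let $K=\lfloor2\log_2(1/\delta)\rfloor-1\ge3$. The network runs through phases $j=2,\ldots,K-1$, each lasting $q$ rounds, and is constant afterwards. During phase $j$, the pieces of generation $j$ take the values $H_q,\ldots,H_{2q-1}$ in order. Earlier generations stay at $H_{2q-1}$, and later ones stay at $H_q$.

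Spectral similarity is preserved under sums. Hence, every graph of this network is $\epsilon$-spectrally similar to the graph built from copies of the reference piece. By Lemma 2, the network belongs to $\mathcal F(\chi,\epsilon)$.

Let $S$ be the set of the $2p+1$ nodes of generation $1$, and let $\mathbf v$ be its indicator. Initially, call the nodes of $S$ *reached*. In each round, the neighbors of reached nodes also become reached. By induction on the rounds, a node that has not been reached has the same state on input $\mathbf v$ as on input $\mathbf 0$.

Just before the round of phase $j$ that uses $H_k$, every reached node lies in an earlier generation or at a position less than $k$ in generation $j$. This also follows by induction, because in $H_k$ the neighbors of positions less than $k$ have positions at most $k$. After $(K-2)q$ rounds, the $2^Kp$ nodes at positive positions in generation $K$ are thus unreached.

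Suppose that a $\delta$-accurate protocol stops by this time. On input $\mathbf 0$ it must output $\mathbf 0$, so these nodes also output zero on input $\mathbf v$. The total number of nodes is $n=1+(2^{K+1}-2)p<2^{K+1}p$. Hence
$$\|\hat{\mathbf v}-\bar{\mathbf v}\|^2>\frac n2\Big(\frac{|S|}n\Big)^2>2^{-(K+1)}|S|\ge\delta^2\|\mathbf v-\bar{\mathbf v}\|^2,$$
which is a contradiction. Finally, $K-2\ge\frac25\log_2(1/\delta)$, because $\lfloor a\rfloor-3\ge a/5$ for all $a\ge4$. ∎

### D. Momentum over drifting networks

*Proof of Proposition 4.* Let $\theta=\max\{\eta,\chi^{-1/2}\}\le1$ and $T=\lceil16\chi\theta\rceil$. Starting from $\mathbf x_0=\mathbf 0$ and $\mathbf w_0=\mathbf v$, compute
$$\mathbf y_t=(1-\theta)\mathbf x_t+\theta\mathbf w_t,\qquad \mathbf x_{t+1}=\mathbf y_t-L_t\mathbf y_t,\qquad \mathbf w_{t+1}=\mathbf w_t-\theta^{-1}L_t\mathbf y_t .$$
The output is
$$\hat{\mathbf v}=\frac1Z\sum_{t=1}^T\mathbf x_t,\qquad Z=\sum_{t=1}^T\big(1-(1-\theta)^t\big).$$
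The average of $\mathbf x_t$ is $1-(1-\theta)^t$ times that of $\mathbf v$, so the protocol preserves the average. As before, we may assume that $\mathbf v\perp\mathbf 1$.

Let $Q_t$ be the energy of $L_t$. Since $0\preceq L_t\preceq I$,
$$Q_t(\mathbf x_{t+1})\le Q_t(\mathbf y_t)-\|L_t\mathbf y_t\|^2 .$$
Since $\theta\mathbf w_t=\mathbf y_t-(1-\theta)\mathbf x_t$, we also have
$$\begin{aligned}\theta^2\big(\|\mathbf w_{t+1}\|^2-\|\mathbf w_t\|^2\big)&=\|L_t\mathbf y_t\|^2-2Q_t(\mathbf y_t)+2(1-\theta)\mathbf x_t^\top L_t\mathbf y_t\\&\le\|L_t\mathbf y_t\|^2-Q_t(\mathbf y_t)+(1-\theta)^2Q_t(\mathbf x_t).\end{aligned}$$
Adding the two inequalities gives
$$Q_t(\mathbf x_{t+1})+\theta^2\|\mathbf w_{t+1}\|^2\le(1-\theta)^2Q_t(\mathbf x_t)+\theta^2\|\mathbf w_t\|^2 .$$

The first term on the right vanishes for $t=0$. For $t\ge1$ it is at most $(1-\theta)Q_{t-1}(\mathbf x_t)$, because $(1-\theta)e^\eta\le1$. Summing over $t$ yields $\sum_{t=1}^TQ_{t-1}(\mathbf x_t)\le\theta\|\mathbf v\|^2$, and hence
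$$\sum_{t=1}^T\|\mathbf x_t\|^2\le\chi\theta\|\mathbf v\|^2 .$$
Since $\chi\theta^2\ge1$, we have $Z\ge T-1/\theta\ge T/2$. By the Cauchy–Schwarz inequality,
$$\|\hat{\mathbf v}\|\le2\sqrt{\chi\theta/T}\,\|\mathbf v\|\le\tfrac12\|\mathbf v\|.\qquad∎$$

### E. A slowly moving bottleneck

*Proof of Proposition 5.* Let $p=3q-1$, and let $P(\mathbf x)=\sum_{j=1}^p(x_j-x_{j-1})^2$ be the energy of the path. For $q\le k\le2q-1$, define
$$V_k^-(\mathbf x)=\min_{m\in\mathbb R}\sum_{j<k}a_k(j)(x_j-m)^2,\qquad a_k(j)=\min\Big\{1,\frac{|k-j|}\ell\Big\}.$$
This is the energy of a complete graph on $\{0,\ldots,k-1\}$, with weights $a_k(j)a_k(j')/\sum_{l<k}a_k(l)$. Define $V_k^+$ in the same way, with the sum taken over $j>k$, and set
$$Q_k=P+\ell^{-2}(V_k^-+V_k^+).$$
No edge of this graph passes over $k$, and $Q_k(\mathbf x)\le5\|\mathbf x\|^2$.

Fix $\mathbf x$, and let $m$ attain the minimum in $V_k^-$. The nodes $0,\ldots,k-\ell$ have $a_k=1$, and $k\ge2\ell$. Thus, every $j\le k$ is within distance $2\ell$ of at least $\ell$ of these nodes. For each such node $j'$,
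$$(x_j-m)^2\le2(x_{j'}-m)^2+4\ell P .$$
Averaging over $\ell$ of them gives $(x_j-m)^2\le\frac2\ell V_k^-+4\ell P\le4\ell Q_k$. Hence $|x_j-x_k|\le4\sqrt{\ell Q_k}$ for $j\le k$. The same holds for $j\ge k$ by the reflection $j\mapsto p-j$. The graph $H_k$ with energy $Q_k/5$ therefore has resistance at most $5\cdot64\ell=320\ell$.

When $k$ increases by one, $V_k^+$ does not increase. The coefficients in $V_k^-$ increase by $1/\ell$ at the nodes $k-\ell<j\le k$ and are unchanged elsewhere. For these nodes, $a_k(j-\ell)=1$ and
$$(x_j-m)^2\le2(x_{j-\ell}-m)^2+2\ell P .$$
It follows that $V_{k+1}^-\le V_k^-+\frac2\ell(V_k^-+\ell^2P)$, and so $Q_{k+1}\le(1+2/\ell)Q_k$. Reflection gives $Q_k\le(1+2/\ell)Q_{k+1}$. ∎

*Proof of Theorem 2.* The upper bound follows by repeating the protocol of Proposition 4. Since $\mathcal F(\chi,0)\subseteq\mathcal D(\chi,\eta)$, Theorem 1 gives the lower bound $\Omega(\sqrt\chi\log(1/\delta))$.

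Now set $\ell=\lceil2/\eta\rceil\le3/\eta$ and $q=\lfloor\chi/(234\cdot320\,\ell)\rfloor$. If $q<2\ell$, then $\chi=O(\eta^{-2})$. In this case $\eta\chi=O(\sqrt\chi)$, and the proof is complete.

Otherwise $q=\Omega(\eta\chi)$, and we insert the bottleneck of Proposition 5 into the network of Appendix C. Each graph of this network is $\chi$-conditioned by Lemma 2. Between consecutive rounds, the index of each piece changes by at most one. Since $1+2/\ell\le e^\eta$, the network belongs to $\mathcal D(\chi,\eta)$. The argument about reached nodes in Appendix C uses only the bottleneck property, so it again shows that at least $\frac25q\log_2(1/\delta)$ rounds are needed. ∎

### F. Decentralized learning

*Proof of Theorem 3.* For the upper bound, we use the convergence theorem for the method ADOM+ of Kovalev et al. [5], which states the following. Suppose that matrices $W_k$, not necessarily symmetric, satisfy
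$$W_k\mathbf 1=0,\qquad \mathbf 1^\top W_k=0,\qquad \|\mathbf x-W_k\mathbf x\|^2\le(1-1/\chi_0)\|\mathbf x\|^2\quad\text{for all }\mathbf x\perp\mathbf 1 .$$
Then ADOM+ reaches accuracy $\delta$ in $O(\chi_0\sqrt\kappa\log(C_0/\delta))$ iterations, where $C_0$ is determined by the losses, the initialization and $\chi_0$. Iteration $k$ uses one gradient per node and a constant number of multiplications by $W_k$, which can be done in parallel.

By Proposition 1 or 4, the $k$-th block of $O(\tau)$ rounds implements a linear map $M_k$ that fixes $\mathbf 1$, preserves the average, and has norm at most $1/2$ on $\mathbf 1^\perp$. We apply it to each coordinate separately. The matrices $W_k=I-M_k$ satisfy the conditions above with $\chi_0=4/3$, which proves the first claim.

For the lower bound, we split Nesterov's chain function [20] between two groups of nodes, as in [4], [5]. The proofs of Theorems 1 and 2 provide a moving bottleneck of length $q=\Omega(\tau)$. For the drifting class, we take the longer of the static bottleneck and, when it applies, that of Proposition 5.

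The network consists of a single piece and runs in *sweeps* $j=0,1,\ldots$ of $q$ rounds each. Even sweeps use $H_q,\ldots,H_{2q-1}$ in order, and odd sweeps use them in reverse order. By (5), a piece of resistance at most $R$ is $3qR$-conditioned. The network therefore belongs to the required class.

Let $\mathcal A$ and $\mathcal B$ be the first and last $q$ nodes. For $y\in\ell_2$, set $y_0=1$ and define
$$f_i(y)=\frac12\|y\|^2+\frac{\kappa-1}4\times\begin{cases}\sum_{l\ge0}(y_{2l}-y_{2l+1})^2,&i\in\mathcal A,\\ \sum_{l\ge1}(y_{2l-1}-y_{2l})^2,&i\in\mathcal B,\\ 0,&\text{otherwise},\end{cases}$$
where $\|y\|^2=\sum_{l\ge1}y_l^2$. These losses are $1$-strongly convex and $\kappa$-smooth. The optimality conditions for their sum are
$$y_l+\frac{\kappa-1}6(2y_l-y_{l-1}-y_{l+1})=0,\qquad l\ge1 .$$
Hence $y_l^\star=e^{-\nu l}$, where $\nu>0$ solves $2\cosh\nu-2=6/(\kappa-1)$. In particular, $\nu\le\sqrt{6/(\kappa-1)}$.

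Let $\mathcal V_j$ be the space of vectors supported on the first $j$ coordinates. Its distance from $y^\star$ is $e^{-\nu j}\|y^\star\|$. Local computation at a node outside $\mathcal A$ preserves $\mathcal V_j$ for even $j$. Local computation at a node outside $\mathcal B$ preserves $\mathcal V_j$ for odd $j$.

We claim that just before the round of an even sweep $j$ that uses $H_k$, the nodes $i<k$ hold only vectors in $\mathcal V_{j+1}$, and the nodes $i\ge k$ hold only vectors in $\mathcal V_j$. In odd sweeps, the same statement holds with the order of the nodes reversed. The claim is true initially. In a round of an even sweep, the nodes $i>k$ hear only from nodes $i\ge k$ and lie outside $\mathcal A$, so they remain in $\mathcal V_j$. The nodes $i\le k$ lie outside $\mathcal B$, so they remain in $\mathcal V_{j+1}$. Odd sweeps are symmetric. At the end of sweep $j$, all stored vectors lie in $\mathcal V_{j+1}$, which gives the claim at the start of the next sweep.

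After $T$ rounds, every stored vector is therefore supported on the first $\lfloor T/q\rfloor+1$ coordinates. Accuracy $\delta$ requires
$$T\ge q\left(\sqrt{\frac{\kappa-1}6}\,\log\frac1\delta-1\right).$$
For $\kappa\ge7$ and $\delta\le1/4$, the right side is $\Omega(\tau\sqrt\kappa\log(1/\delta))$. ∎
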